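\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newtheorem{remark}{Remark}

\newcommand{\bpi}{\bm{\pi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of Group Consistency in Dynamic Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

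\begin{abstract}
Items that are compared in pairs over time often fall into groups of nearly equal ability. Lu, Shi and Tian proved that a spectral estimator with an adaptive fusion penalty recovers these groups in the dynamic Bradley-Terry model. This paper gives a short, self-contained proof of their theorem under the same rate conditions. An exact identity for tournament matrices replaces the spectral analysis of the random design matrix. One comparison of objective values, against a vector that is constant on groups by symmetry, replaces the construction of a solution to the optimality equations. The required accuracy of the pilot estimator is proved along the way from scalar concentration. The argument also allows unbalanced groups and a wider range of tuning parameters, and it accounts for kernel bias at the ends of the time interval.
\end{abstract}

\section{Introduction}

The Bradley-Terry (BT) model \citep{BT} explains pairwise comparisons by giving each item a positive score. Rank Centrality \citep{NOS} estimates the scores by the stationary distribution of a random walk that moves from losers to winners. When abilities drift, the outcomes can first be smoothed in time. \citet{Bong} do this for the likelihood, and \citet{TSSS} do it for the random walk, obtaining Kernel Rank Centrality (KRC).

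A complete ranking says little about items whose scores are almost tied, and it is then more useful to report groups. \citet{MV} obtain groups by adding a fusion penalty to the likelihood, and \citet{TS} develop a spectral counterpart. Both treat static scores. \citet{LST} pass to time-varying scores with an adaptive group lasso \citep{Zou,WL} whose weights come from KRC. Their main result, Theorem~1 of that paper, states that the estimated partition equals the true one with probability tending to one. Their limit distribution and their change point guarantee for rankings both rest on it.

Their proof, the only one we know of, rewrites the problem as a regression with a random design. Following \citet{ZX}, it solves the optimality equations on the true support and then verifies the remaining inequalities. This calls for the smallest eigenvalue of a restricted Gram matrix, the spectrum of a tridiagonal matrix, and entrywise bounds on the design and its cross products. Much of this is imported from \citet{TS}. Perturbation bounds for the transition matrix come from \citet{TSSS}, and the uniform rate of KRC comes from \citet{LSTS}. This leads to the question studied here:

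$\bullet$ Can group consistency be proved directly from the definition of the estimator, without these inputs?

We show that it can. The proof has three components.

$\bullet$ {\bf An identity in place of spectral estimates.} The smoothed winning frequencies of $i$ over $j$ and of $j$ over $i$ add up to one. As a result, the quadratic form of the identity minus the empirical transition matrix is exactly diagonal on vectors with sum zero. Both the curvature of the loss and the entrywise stability of KRC are thereby reduced to a lower bound on row sums.

$\bullet$ {\bf A reference vector that is constant on groups.} We center the analysis at the stationary distribution of an expected chain in which the members of a group are interchangeable. The smoothing bias is then common to a whole group and cannot split it.

$\bullet$ {\bf One residual bound for both kinds of error.} Comparing the objective at the minimizer and at the reference vector shows that the residual is small. A missed boundary and a false boundary would each force it to be large.

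Several ingredients are borrowed. That the symmetric part of a tournament matrix determines its quadratic form is classical \citep{BG,MP}. Reading an entrywise error off one balance equation is standard for Rank Centrality \citep{CFMW,GSZ}, where it is usually combined with a leave-one-out argument. \citet{YM} give a level-set argument for static scores on general graphs. Our comparison of objective values is the basic inequality of lasso theory \citep[Chapter~6]{BvdG}, and excluding a false coordinate by the first-order condition goes back to \citet{FL} and \citet{Zou}.

\medskip
{\bf Notations} All limits are taken as $n\to\infty$. The relation $a\lesssim b$ means $a\le Cb$ for large $n$, with $C$ independent of $n$, the items and the time. The relation $a\asymp b$ means $a\lesssim b\lesssim a$, and $a\ll b$ means $a/b\to0$. Put $[n]=\{1,\ldots,n\}$, $\be_n=(1,\ldots,1)^\top$ and $\|f\|_{2,T}^2=\int_0^Tf(t)^2dt$. The Frobenius norm is $\|\cdot\|_F$, and $\|X\|_{\psi_2}=\inf\{s>0:\EE e^{X^2/s^2}\le2\}$ is the sub-Gaussian norm.

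\section{Ranking Group Recognition}

This section recalls the model and the estimator of \citet{LST}.

\subsection{Dynamic Bradley-Terry Model}

There are $n$ items with positive scores $\bpi_i^*(t)$ on a fixed interval $[0,T]$, normalized by $\sum_i\bpi^*_i(t)=1$. Each pair $i<j$ is compared at a set $T_{ij}$ of $M$ times drawn uniformly from $[0,T]$. A comparison at time $\tau$ has outcome $y_{ij}(\tau)=1-y_{ji}(\tau)\in\{0,1\}$ with mean
\[
y^*_{ij}(\tau)=\frac{\bpi^*_j(\tau)}{\bpi^*_i(\tau)+\bpi^*_j(\tau)}.
\]
Different comparisons, including their times, are independent. Given a kernel $K$ and a bandwidth $h$, set
\[
\bar y_{ij}(t)=\frac{\sum_{\tau\in T_{ij}}K((t-\tau)/h)\,y_{ij}(\tau)}{\sum_{\tau\in T_{ij}}K((t-\tau)/h)},
\]
with $\bar y_{ij}(t)=1/2$ if $i=j$ or the denominator vanishes. Let $\Pb(t)$ be the stochastic matrix with off-diagonal entries $\bar y_{ij}(t)/n$, and put $\Ab(t)=\Ib-\Pb(t)^\top$. The KRC estimator $\tilde\bpi(t)$ is the stationary distribution of $\Pb(t)$, so that $\Ab(t)\tilde\bpi(t)=\bm0$.

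\subsection{Estimation of Dynamic Ranking Groups}

The true partition $G=\{G_1,\ldots,G_B\}$ divides $[n]$ into blocks of consecutive items. Its boundary set $\cS$ consists of the $B-1$ indices $i$ for which $i$ and $i+1$ lie in different groups. Let $\delta_1$ be the minimum of $\|\bpi^*_i-\bpi^*_j\|_{2,T}$ over items in different groups. Let $\delta_2$ be an upper bound for $|\bpi^*_i(t)-\bpi^*_{i+1}(t)|$ over all $t$ and all $i\notin\cS$.

Take an equally spaced grid $t_1<\cdots<t_m$ across $[0,T]$. Its spacing is of order $1/m$, and $t_1$ and $T-t_m$ are $O(1/m)$. A candidate $\bpi$ is an $n\times m$ array with columns $\bpi(t_k)$ and rows $\bpi_i\in\mathbb R^m$. Write $\btheta_i=\bpi_i-\bpi_{i+1}$, and likewise $\tilde\btheta_i=\tilde\bpi_i-\tilde\bpi_{i+1}$ and so on. Let $\Ab\bpi$ be the array with columns $\Ab(t_k)\bpi(t_k)$. The estimator $\hat\bpi$ minimizes
\begin{equation}\label{obj}
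F(\bpi)=\frac12\|\Ab\bpi\|_F^2+\lambda\sum_{i=1}^{n-1}\frac{\|\btheta_i\|_2}{\|\tilde\btheta_i\|_2}
\qquad\text{subject to }\be_n^\top\bpi(t_k)=1,\ k\in[m],
\end{equation}
where $0/0=0$ and $a/0=\infty$ for $a>0$. The partition $\hat G$ is obtained by cutting $[n]$ after each element of $\hat\cS=\{i:\hat\btheta_i\ne\bm0\}$.

\begin{remark}
Problem \eqref{obj} is the group lasso in equation~(2) of \citet{LST}, with the same $\lambda$. Their residual vector is the stack of the columns of $\Ab\bpi$. Lemma~\ref{lem:tour} below shows that $\tilde\bpi$ is unique and that $F$ is strongly convex on the constraint set, so $\hat G$ is defined for every data set.
\end{remark}

\section{Statistical Learning Theory}

Group consistency is proved under the following two assumptions.

\begin{assumption}\label{a1}
For a constant $\kappa$, we have $\bpi^*_i(t)\le\kappa\,\bpi^*_j(t)$ for all $i,j,t$. The rescaled scores $n\bpi^*_i$ have two continuous derivatives, bounded uniformly in $i$ and $n$.
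\end{assumption}

\begin{assumption}\label{a2}
The kernel $K$ is a bounded, symmetric probability density with a finite second moment.
\end{assumption}

Put $\delta=\sqrt{\log(nM)/(n^3Mh)}$ and $\tilde\delta=\max\{\delta,\delta_2\}$.

\begin{theorem}[{\citealp[Theorem~1]{LST}}]\label{main}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and that $n\to\infty$, $Mh\to\infty$ and $nMh^5\to0$. Suppose also that
\begin{enumerate}
\item $\displaystyle\max\Big\{\delta,\frac1m,\sqrt{\frac{B}{n^3Mh}}\Big\}\ll\delta_1$ \ and \
$\displaystyle\delta_2\ll\sqrt{\frac{1+\cos\frac{(n-B)\pi}{n-B+1}}{B(n-B)}\cdot\frac1{n^2Mh}}$;
\item $\displaystyle\sqrt{\frac{m^2B^3}{nMh}}\,\tilde\delta\ll\lambda\lesssim\frac{\delta_1\sqrt m}{B\sqrt{nMh}}$.
\end{enumerate}
Then $\PP(\hat G=G)\to1$.
\end{theorem}

The proof is in Section~\ref{sec:proofs}. The definition of $\delta_1$ presupposes $B\ge2$, and Section~\ref{sec:one} adds the case of a single group. Three remarks relate the result to the original.

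\begin{remark}
Conditions 1 and 2 are unchanged. The original assumptions ask for three derivatives and for groups of comparable size, and we need neither. They leave two bounds unstated, namely that the derivative bounds are uniform in $n$ and that $K$ is bounded. Such bounds enter the original proof through the uniform rate $\delta$ that it quotes. Section~\ref{sec:conv} shows that the statement is false if either one is simply omitted.
\end{remark}

\begin{remark}
Let $\sigma=(n^3Mh)^{-1/2}$, and let $\omega$ be the largest value of $|\bpi_i^*(t)-\bpi_j^*(t)|$ over all $t$ and all $i,j$ in a common group. The proof uses conditions 1 and 2 only through their consequences
\[
\omega\lesssim\sigma,\qquad \frac1m+\sqrt{mB}\,\delta\ll\delta_1,\qquad mn\sigma\delta\ll\lambda\ll\frac{m\delta_1^2}{\sqrt B}.
\]
The conclusion therefore holds under these weaker conditions. The lower limit for $\lambda$ loses the factor $B^{3/2}$, and the upper limit is of larger order.
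\end{remark}

\begin{remark}
Near $0$ and $T$ the kernel bias can be of order $h$ rather than $h^2$, and $nMh^5\to0$ does not make it smaller than the noise. The proof covers these grid points, because it compares the bias only with the separation $\delta_1$.
\end{remark}

\section{Conclusion}

Group consistency of the penalized spectral estimator follows from an identity for tournament matrices, a tail bound for a single kernel average, and one comparison of objective values. No random matrix estimate and no earlier result on KRC is needed.

The identity relies on every pair of items being compared. It would be interesting to find an equally short argument for sparse comparison graphs, and to determine the weakest integrability condition on $K$ under which the theorem holds.

\appendix

\section{Notations}

The symbols that recur in the proofs are listed below.

\begin{center}\small
\begin{tabular}{ll}
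\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$\bpi^*,\ \tilde\bpi,\ \hat\bpi$ & True scores, KRC estimator, minimizer of \eqref{obj}\\
$\bpi^\circ$ & Deterministic reference scores, constant on each group\\
$\bar\Yb(t)$ & The matrix $(\bar y_{ij}(t))$\\
$\sigma,\ \delta$ & $(n^3Mh)^{-1/2}$ and $\sigma\sqrt{\log(nM)}$\\
$\omega$ & Largest score difference within a group\\
$\hat R,\ R^\circ$ & The residuals $\|\Ab\hat\bpi\|_F$ and $\|\Ab\bpi^\circ\|_F$\\
\hline
\end{tabular}
\end{center}

\section{Technical proofs}\label{sec:proofs}

We use three textbook facts about the norm $\|\cdot\|_{\psi_2}$ \citep[Propositions~2.5.2 and~2.6.1]{Ver}. First, up to absolute constants in $s$, the bound $\|X\|_{\psi_2}\le s$ is equivalent to $\PP(|X|\ge u)\le2e^{-u^2/s^2}$ for all $u>0$. Second, $\EE X^2\lesssim\|X\|_{\psi_2}^2$. Third, $\|\sum_jX_j\|_{\psi_2}^2\lesssim\sum_j\|X_j\|_{\psi_2}^2$ for independent centered $X_j$.

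\subsection{Proof of Theorem~\ref{main}}

We begin with two lemmas, which are proved in Sections~\ref{sec:l1} and~\ref{sec:l2}. Call $\Zb\in[0,1]^{n\times n}$ a \emph{tournament matrix} if $\Zb+\Zb^\top=\be_n\be_n^\top$. Let $d_i(\Zb)=\frac1n\sum_j\Zb_{ij}$ and $d(\Zb)=\min_id_i(\Zb)\in[\frac1{2n},1]$. Define the matrix $\Ab_\Zb$ by
\begin{equation}\label{AZ}
(\Ab_\Zb\bx)_i=d_i(\Zb)\,x_i-\frac1n\sum_j\Zb_{ji}x_j=\frac1n\sum_j\big\{\Zb_{ij}(x_i+x_j)-x_j\big\}.
\end{equation}

\begin{lemma}\label{lem:tour}
Let $\Zb$ and $\Zb'$ be tournament matrices, and let $d=d(\Zb)$.
\begin{enumerate}
\item[(a)] If $\be_n^\top\bx=0$, then $d\|\bx\|_2\le\|\Ab_\Zb\bx\|_2\le2\|\bx\|_2$ and $\|\bx\|_\infty\le2d^{-2}\|\Ab_\Zb\bx\|_\infty$.
\item[(b)] Exactly one vector $\bp$, the stationary vector of $\Zb$, has $\Ab_\Zb\bp=\bm0$ and $\be_n^\top\bp=1$. It satisfies $0\le p_i\le1/(nd)$ and
\begin{equation}\label{pert}
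(\Ab_{\Zb'}\bp)_i=\frac1n\sum_j(\Zb'_{ij}-\Zb_{ij})(p_i+p_j).
\end{equation}
\end{enumerate}
\end{lemma}

Both $\bar\Yb(t)=(\bar y_{ij}(t))$ and $(y^*_{ij}(t))$ are tournament matrices, and $\Ab(t)=\Ab_{\bar\Yb(t)}$. Their stationary vectors are $\tilde\bpi(t)$ and, by \eqref{AZ}, $\bpi^*(t)$.

\begin{lemma}\label{lem:ker}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $h\to0$. For all items and all $t\in[0,T]$:
\begin{enumerate}
\item[(a)] $\EE\bar y_{ij}(t)\ge1/(1+\kappa)$ and $|\EE\bar y_{ij}(t)-\EE\bar y_{i'j'}(t)|\le\sup_s|y^*_{ij}(s)-y^*_{i'j'}(s)|$;
\item[(b)] $\|\bar y_{ij}(t)-\EE\bar y_{ij}(t)\|_{\psi_2}\lesssim(Mh)^{-1/2}$;
\item[(c)] $|\EE\bar y_{ij}(t)-y^*_{ij}(t)|\lesssim(Mh)^{-1/2}+h^2/\min\{t,T-t\}$ if $0<t<T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
We first rewrite the hypotheses in terms of $\sigma$. From $Mh\to\infty$ and $nMh^5\to0$ we get $h\to0$ and $h^2\ll n\sigma$. Since $1/\kappa\le n\bpi^*_i\le\kappa$, we have $1/m\ll\delta_1\lesssim1/n$, so $n\ll m$. Condition~2 reads $mB^{3/2}n\sigma\tilde\delta\ll\lambda\lesssim\sqrt m\,n\sigma\delta_1/B$. Comparing its two ends, and then using $n\sigma\ll m\sigma\ll\sqrt m\,\delta_1$, gives
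\begin{equation}\label{rates}
\sqrt{mB}\,\delta\ll\delta_1\lesssim\frac1n,\qquad mn\sigma\delta\ll\lambda\ll\frac{m\delta_1^2}{\sqrt B}.
\end{equation}
In particular $n\delta\to0$ and $m\ll nMh$. If $B=n$, then $\omega=0$. Otherwise $1+\cos\frac{(n-B)\pi}{n-B+1}=1-\cos\frac{\pi}{n-B+1}\le5/(n-B)^2$, so condition~1 gives
\[
\omega\le(n-B)\delta_2\ll\sigma\sqrt{\frac{n}{B(n-B)}}\le\sqrt2\,\sigma.
\]

\emph{Step 1: the reference vector.}
Let $g(i)$ be the first item in the group of $i$. Let $\bpi^\circ(t)$ be the stationary vector of the tournament matrix
\[
\Zb^\circ_{ij}(t)=\EE\,\bar y_{g(i)g(j)}(t).
\]
Exchanging two items of one group leaves $\Zb^\circ(t)$ unchanged. By uniqueness, $\bpi^\circ(t)$ is constant on groups, so $\btheta^\circ_i=\bm0$ for $i\notin\cS$. Put $d_0=1/(2+2\kappa)$. Lemmas~\ref{lem:ker}(a) and~\ref{lem:tour}(b) give
\begin{equation}\label{ref}
d(\Zb^\circ(t))\ge2d_0,\qquad0\le\bpi^\circ_i(t)\lesssim\frac1n,\qquad|\Zb^\circ_{ij}(t)-\EE\bar y_{ij}(t)|\le\kappa n\omega\lesssim n\sigma.
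\end{equation}
The last bound holds because the partial derivatives of $b/(a+b)$ are at most $\kappa n/2$ in absolute value when $a,b\ge1/(\kappa n)$.

\emph{Step 2: the noise.}
For fixed $i$ and $t$, the variables $\bar y_{ij}(t)$, $j\in[n]$, are independent. For any numbers $c_j$, Lemma~\ref{lem:ker}(b) and \eqref{ref} therefore give
\[
\Big\|\frac1n\sum_jc_j\big(\bar y_{ij}(t)-\Zb^\circ_{ij}(t)\big)\Big\|_{\psi_2}\lesssim\big((nMh)^{-1/2}+n\sigma\big)\max_j|c_j|=2n\sigma\max_j|c_j|.
\]
Take $c_j=1$, and then $c_j=\bpi^\circ_i(t)+\bpi^\circ_j(t)$. In view of \eqref{pert}, we obtain
\begin{equation}\label{psi}
\|d_i(\bar\Yb(t))-d_i(\Zb^\circ(t))\|_{\psi_2}\lesssim n\sigma,\qquad\|(\Ab(t)\bpi^\circ(t))_i\|_{\psi_2}\lesssim\sigma.
\end{equation}
By Markov's inequality, $R^\circ:=\|\Ab\bpi^\circ\|_F=O_p(\sqrt{mn}\,\sigma)$. There are $nm\le(nM)^2$ pairs $(i,t_k)$. A union bound yields an event $\cE$, with $\PP(\cE)\to1$, on which the two variables in \eqref{psi} are $O(n\delta)=o(1)$ and $O(\delta)$ at all these pairs. Applying Lemma~\ref{lem:tour}(a) to $\tilde\bpi(t_k)-\bpi^\circ(t_k)$, we find that on $\cE$
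\begin{equation}\label{pilot}
d(\bar\Yb(t_k))\ge d_0,\qquad\|\tilde\bpi(t_k)-\bpi^\circ(t_k)\|_\infty\lesssim\delta\qquad\text{for all }k\in[m].
\end{equation}
From now on we work on $\cE$.

\emph{Step 3: the weights.}
We claim that
\begin{equation}\label{weights}
\max_{i\notin\cS}\|\tilde\btheta_i\|_2\lesssim\sqrt m\,\delta,\qquad\Delta:=\min_{i\in\cS}\|\tilde\btheta_i\|_2\gtrsim\sqrt m\,\delta_1.
\end{equation}
The first bound follows from \eqref{pilot}, since $\btheta_i^\circ=\bm0$ for $i\notin\cS$. For the second, Lemma~\ref{lem:tour}, \eqref{ref} and Lemma~\ref{lem:ker}(c) give
\[
\|\bpi^\circ(t)-\bpi^*(t)\|_\infty\lesssim\|\Ab_{\Zb^\circ(t)}\bpi^*(t)\|_\infty\lesssim\frac1n\max_{i,j}|\Zb^\circ_{ij}(t)-y^*_{ij}(t)|\lesssim\sqrt n\,\sigma+\frac{\sigma}{\min\{t,T-t\}}.
\]
Now $\min\{t_k,T-t_k\}\gtrsim\min\{k-1,m-k\}/m$ and $\sum_kk^{-2}<\infty$. Together with \eqref{pilot} and \eqref{rates}, this shows that
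\[
\sum_{1<k<m}\|\tilde\bpi(t_k)-\bpi^*(t_k)\|_\infty^2\lesssim m\delta^2+mn\sigma^2+m^2\sigma^2\ll m\delta_1^2.
\]
For $i\in\cS$, the function $f=\bpi^*_i-\bpi^*_{i+1}$ has a uniformly bounded derivative. Approximating it by a step function gives $\delta_1\le\|f\|_{2,T}\lesssim(\frac1m\sum_{1<k<m}f(t_k)^2)^{1/2}+\frac1m$. Since $1/m\ll\delta_1$, we get $\sum_{1<k<m}f(t_k)^2\gtrsim m\delta_1^2$. The triangle inequality now proves \eqref{weights}.

\emph{Step 4: the residual.}
Put $\hat R=\|\Ab\hat\bpi\|_F$. We have $F(\hat\bpi)\le F(\bpi^\circ)$, and $\bpi^\circ$ pays no penalty outside $\cS$. By Cauchy-Schwarz and Lemma~\ref{lem:tour}(a),
\[
\frac{\hat R^2-(R^\circ)^2}2\le\frac\lambda\Delta\sum_{i\in\cS}\|\hat\btheta_i-\btheta^\circ_i\|_2\le\frac{2\lambda\sqrt B}\Delta\|\hat\bpi-\bpi^\circ\|_F\le\frac{2\lambda\sqrt B}{d_0\Delta}(\hat R+R^\circ).
\]
Hence
\begin{equation}\label{res}
\hat R\le R^\circ+\frac{4\lambda\sqrt B}{d_0\Delta}=O_p\Big(\sqrt{mn}\,\sigma+\frac{\lambda\sqrt B}{\sqrt m\,\delta_1}\Big).
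\end{equation}

Suppose that a boundary is missed, so $\hat\btheta_i=\bm0$ for some $i\in\cS$. Since $\Ab\tilde\bpi=\bm0$,
\begin{equation}\label{miss}
\sqrt m\,\delta_1\lesssim\|\tilde\btheta_i-\hat\btheta_i\|_2\le2\|\tilde\bpi-\hat\bpi\|_F\le2\hat R/d_0.
\end{equation}

Suppose instead that $\hat\btheta_i\ne\bm0$ for some $i\notin\cS$. Let $q_j=\mathbf 1\{j\le i\}-i/n$, so that $\be_n^\top\bq=0$ and $2\|\bq\|_2\le\sqrt n$. Moving to the feasible array $\hat\bpi-\epsilon\bq\hat\btheta_i^\top$ multiplies $\hat\btheta_i$ by $1-\epsilon$ and changes no other difference. The penalty falls by $\epsilon\lambda\|\hat\btheta_i\|_2/\|\tilde\btheta_i\|_2$. By Lemma~\ref{lem:tour}(a), the loss rises by at most $\epsilon\sqrt n\,\hat R\,\|\hat\btheta_i\|_2+O(\epsilon^2)$. Letting $\epsilon\downarrow0$, minimality forces
\begin{equation}\label{false}
\lambda\le\sqrt n\,\hat R\,\|\tilde\btheta_i\|_2\lesssim\sqrt{mn}\,\delta\hat R.
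\end{equation}

By \eqref{miss} and \eqref{false}, on $\cE\cap\{\hat\cS\ne\cS\}$ the left side below is at least a positive constant. However, \eqref{res} gives
\[
\frac{\hat R}{\sqrt m\,\delta_1}+\frac{\sqrt{mn}\,\delta\hat R}\lambda
=O_p\Big(\frac{\sqrt n\,\sigma}{\delta_1}+\frac{\lambda\sqrt B}{m\delta_1^2}+\frac{mn\sigma\delta}\lambda+\frac{\sqrt{nB}\,\delta}{\delta_1}\Big),
\]
and all four terms tend to zero by \eqref{rates} and $n\ll m$. Thus $\PP(\hat\cS\ne\cS)\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tour}}\label{sec:l1}

\begin{proof}
(a) Since $2\bx^\top\Zb\bx=(\be_n^\top\bx)^2=0$, the first form in \eqref{AZ} gives
\[
\bx^\top\Ab_\Zb\bx=\sum_id_i(\Zb)\,x_i^2\ge d\|\bx\|_2^2.
\]
The lower bound follows by Cauchy-Schwarz. The upper bound holds because $d_i(\Zb)\le1$ and $\|\Zb\|_F\le n$. Finally, \eqref{AZ} and the lower bound give
\[
d|x_i|\le|(\Ab_\Zb\bx)_i|+\|\bx\|_2/\sqrt n\le(1+1/d)\|\Ab_\Zb\bx\|_\infty\le(2/d)\|\Ab_\Zb\bx\|_\infty.
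\]

(b) The stochastic matrix $\Ib-\Ab_\Zb^\top$ has a stationary distribution $\bp$, and (a) gives uniqueness. The first form in \eqref{AZ} shows that $d_i(\Zb)p_i=\frac1n\sum_j\Zb_{ji}p_j\le\frac1n$. The second form, applied to $\Ab_{\Zb'}\bp-\Ab_\Zb\bp$, gives \eqref{pert}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ker}}\label{sec:l2}

\begin{proof}
(a) Given the comparison times, the mean of $\bar y_{ij}(t)$ is a weighted average of $y^*_{ij}$ at those times, or $1/2$ if all weights vanish. The law of the times and weights is the same for every pair. The same formula is valid for $i=j$, since $y^*_{ii}\equiv1/2$. Both claims follow, as $y^*_{ij}\ge1/(1+\kappa)$.

(b) Parts (b) and (c) are trivial for $i=j$, so fix $i\ne j$ and drop these indices. For one comparison with time $\tau$ and outcome $y$, put
\[
W=\frac{K((t-\tau)/h)}{\sup K}\in[0,1],\qquad\mu=\frac{\EE Wy}{\EE W},\qquad J=\Big[-\frac th,\frac{T-t}h\Big].
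\]
The interval $J$ contains $[0,T/(2h)]$ or its reflection. So $\int_JK\ge1/4$ for small $h$, and $\EE W\gtrsim h$. For $0<u\le1$, the variable $V=W(y-\mu-u)$ satisfies $|V|\le2$, $\EE V=-u\EE W$ and $\EE V^2\le4\EE W$. If $\bar y(t)\ge\mu+u$, then the sum of the $M$ independent copies of $V$ is nonnegative, even when all weights vanish. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\PP(\bar y(t)\ge\mu+u)\le\big(\EE e^{uV/8}\big)^M\le\exp(-Mu^2\EE W/16).
\]
The bound is trivial for $u>1$, and replacing $y$ by $1-y$ gives the lower tail. Hence $\|\bar y(t)-\mu\|_{\psi_2}\lesssim(Mh)^{-1/2}$. This implies $|\EE\bar y(t)-\mu|\lesssim(Mh)^{-1/2}$, and (b) follows.

(c) Let $s=\min\{t,T-t\}$. By Assumption~\ref{a1}, the first two derivatives of $y^*$ are uniformly bounded, so Taylor's formula gives
\[
|\mu-y^*(t)|=\frac{\big|\int_JK(v)\{y^*(t+hv)-y^*(t)\}\,dv\big|}{\int_JK(v)\,dv}\lesssim h\Big|\int_JvK(v)\,dv\Big|+h^2.
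\]
By symmetry, $[-s/h,s/h]\subset J$ contributes nothing to the last integral. The rest contributes at most $(h/s)\int v^2K(v)\,dv$. Thus $|\mu-y^*(t)|\lesssim h^2/s$, which proves (c).
\end{proof}

\section{Additional discussions}

Nothing in this section is used in the proofs above.

\subsection{A single group}\label{sec:one}

If $B=1$, the conclusion holds for any $m$ once the conditions that involve $\delta_1$ are deleted. The bounds $\omega\lesssim\sigma$ and \eqref{psi} are unaffected. Now $\bpi^\circ$ pays no penalty, so $\hat R\le R^\circ=O_p(\sqrt{mn}\,\sigma)$. Fix $t$ and distinguish whether $d(\bar\Yb(t))\ge d_0$. Lemma~\ref{lem:tour}(a) and \eqref{psi} give, for some $c>0$,
\[
\EE\|\tilde\bpi(t)-\bpi^\circ(t)\|_\infty^2\lesssim\sigma^2\log n+ne^{-cnMh}\lesssim\delta^2.
\]
Summing over the grid shows that $\max_i\|\tilde\btheta_i\|_2=O_p(\sqrt m\,\delta)$. By the first inequality in \eqref{false}, a false boundary requires $\lambda\le\sqrt n\,\hat R\max_i\|\tilde\btheta_i\|_2=O_p(mn\sigma\delta)$. The probability of this tends to zero.

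\subsection{The uniform bounds in Assumptions~\ref{a1} and~\ref{a2}}\label{sec:conv}

We show that neither bound can be omitted. Both examples have $T=1$, $B=2$, $\delta_2=0$, $\delta_1\asymp1/n$ and
\[
m=n^2,\qquad h=n^{-5},\qquad M=n^{21},\qquad\lambda=n^{-15},
\]
with $n$ a multiple of $6$. Condition~2 becomes $n^{-16}\sqrt{\log n}\ll\lambda\lesssim n^{-17/2}$, and all rate conditions of Theorem~\ref{main} hold.

\emph{Smooth scores without uniform derivative bounds.}
Give the two groups scores proportional to $1\pm\frac12\sin\nu t$ with $\nu\ge1$. The winning probabilities between groups are $\frac12\pm\frac14\sin\nu t$. Fix $n$ and let $\nu\to\infty$. Expanding the likelihood and applying the Riemann-Lebesgue lemma, we see that the probability of any event tends to its value under fair coin outcomes. This limit is the same whether the boundary is at $n/2$ or at $n/3$. So for one of these two partitions and a large enough $\nu=\nu_n$, we have $\PP(\hat G=G)\le2/3$.

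\emph{An unbounded kernel.}
Let $K(v)=\frac18|v|^{-3/4}$ for $0<|v|\le1$, and $K(v)=0$ otherwise. Take two groups of size $n/2$ with constant scores in the ratio $2:1$. Since $F(\hat\bpi)\le F(\tilde\bpi)\le n\lambda$, we always have $\hat R\le\sqrt2\,n^{-7}$. Fix a grid point $t$, and let $a$ be the average of $\bar y_{ij}(t)$ over $G_1\times G_2$. Let $\bp$ equal $2(1-a)/n$ on $G_1$ and $2a/n$ on $G_2$.

If $\hat G=G$, then $\hat\bpi(t)-\bp$ equals some $\epsilon$ on $G_1$ and $-\epsilon$ on $G_2$. By \eqref{AZ}, the coordinates of $\Ab(t)\hat\bpi(t)$ in $G_1$ add up to $n\epsilon/4$. Hence $\|\hat\bpi(t)-\bp\|_2\le4\hat R$, and so $\|\Ab(t)\bp\|_2\le9\hat R\le13n^{-7}$.

Let $i,j$ be the first two items of the first group on which $\bp\ge1/n$. With probability tending to one, their comparison nearest to $t$ lies within $(\log n)/M$ of $t$, and their kernel weights total at most $Mh\log n$. That comparison then carries a share $\gtrsim n^{-4}(\log n)^{-7/4}$ of the weight. Reversing its outcome changes $(\Ab(t)\bp)_i$ by $\gtrsim n^{-6}(\log n)^{-7/4}\gg n^{-7}$, so $\hat G=G$ cannot hold both before and after. The outcome is a fair coin, so the reversal preserves the law of the data, and it does not change $\bp$. Therefore $\limsup\PP(\hat G=G)\le1/2$.

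This kernel is not square integrable, and we do not claim that boundedness is the weakest possible condition. However, the uniform rate $\delta$ quoted in the original proof already fails for any kernel that is unbounded on a bounded set. In the same example, choose $t$ so that the first comparison of items $1$ and $2$ has kernel weight at least $M$, which is possible with probability tending to one. The other weights of this pair total $O_p(Mh)$, so reversing that outcome moves $(\Ab(t)\bpi^*(t))_1$ by order $n^{-2}\gg\delta$. Since $\|\Ab(t)\bpi^*(t)\|_\infty\le2\|\tilde\bpi(t)-\bpi^*(t)\|_\infty$, the error $\sup_t\|\tilde\bpi(t)-\bpi^*(t)\|_\infty$ is not $O_p(\delta)$.

\end{document}
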